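\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,algorithm,algorithmic}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\disc}{\overline{\mathbb{D}}}
\newcommand{\ours}{\texttt{PhaseIST}}
\newcommand{\resist}{\texttt{ResIST}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{condition}{Condition}[section]

\title{PhaseIST: Sub-ResNets of Logarithmic Depth\\ Suffice for Distributed Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\resist{} trains a ResNet by dealing its blocks to workers, which train the resulting shallow sub-ResNets independently. Accuracy drops when the sub-ResNets are too shallow, and this limits the number of workers. We determine how deep they must be, for networks of $H$ analytic blocks with branch scale $1/H$. Our protocol, \ours{}, multiplies each block by a random complex gate. With $O(k)$ blocks per worker and \emph{a single synchronization}, the merged network predicts within $O(H^{-1/2}+e^{-ck})$ of the network produced by end-to-end training over the same finite horizon. No overparameterization is needed, and features are learned. Hence $\Theta(H/\log H)$ workers, each holding $O(\log H)$ blocks, reproduce full training to accuracy $O(H^{-1/2})$. Logarithmic depth is necessary for every protocol that learns only by running sub-ResNets, however often it synchronizes. Averaging with real gates, as in \resist{}, needs depth $\Omega(\sqrt H)$. At a polylogarithmic cost, the merged network can be made an ordinary real ResNet.
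\end{abstract}

\section{Introduction}

\textbf{Background.}
Backpropagation visits the blocks of a deep network one after another. Spreading the blocks over machines saves memory, but the machines must then exchange activations at every step. \citet{dun} proposed \resist{} to avoid this exchange. Each of $S$ workers receives a random share of the residual blocks, treats it as a shallow network of its own, and trains it in isolation. The blocks are then reassembled and scaled by $1/S$.

Ideally, memory and time per worker would keep falling as $S$ grows. In the experiments of \citet{dun} they do not. Each worker needs a minimum number of the partitioned blocks (five on CIFAR, ten on ImageNet), and partly for this reason eight workers gain little over four. Their theory concerns the training loss of very wide networks and does not address this limit. \emph{How shallow can independently trained sub-ResNets be, if together they are to reproduce the training of the deep network?}

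\medskip\noindent
\textbf{This paper.}
A sub-ResNet with $k$ blocks is a noisy copy of the full network, with noise variance of order $1/k$. Nonlinearity turns this variance into a bias of order $1/k$, which averaging over workers does not remove. The source of the bias is that a real random gate $z$ has $\E z^2>(\E z)^2$. A \emph{complex} gate can be zero most of the time and still satisfy $\E z^j=(\E z)^j$ for every $j$. The whole course of training is a holomorphic function of the gates, so such gates cancel the bias to all orders and through all local steps. The difficulty is to keep them in the narrow region where training is holomorphic. Our contributions are:
\begin{itemize}[leftmargin=*]
\item We introduce \ours{} and prove that one round reproduces end-to-end training up to $O(H^{-1/2}+e^{-ck})$, where $k=H/S$. A rounding step returns a real network (Theorem~\ref{thm:main}).
\item With repeated synchronization, \ours{} recovers every weight of the fully trained network to accuracy $\varepsilon$ at worker depth $O(\log(1/\varepsilon))$, whatever $H$ is (Theorem~\ref{thm:rounds}).
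\item A trained deep ResNet is \emph{exactly} the mean of independently trained sub-ResNets of bounded expected depth (Theorem~\ref{thm:exact}).
\item No protocol based on sub-ResNets of depth $k$ has worst-case error below $e^{-O(k)}$. With real gates and averaging, the error is at least $1/(k+1)-1/H$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Sub-ResNet Training with Complex Gates}

\subsection{Model Architecture}

The network has blocks $f_1,\dots,f_H$ with weights $\theta_1,\dots,\theta_H$. The input layer $f_0$ and the head have weights $\theta_0$, which all workers share, as in \resist{}. Given \emph{gates} $z\in\mathbb{C}^H$ and a loss $L$, one training step is
\begin{align}
x_0&=f_0(\theta_0), & x_h&=x_{h-1}+z_h f_h(x_{h-1},\theta_h),\label{eq:fwd}\\
b_H&=\nabla_xL(x_H,\theta_0), & b_{h-1}&=b_h+z_hJ_h(x_{h-1},b_h,\theta_h),\label{eq:bwd}\\
\theta_0&\leftarrow\theta_0-\eta\, g_0(x_H,b_0,\theta_0), & \theta_h&\leftarrow\theta_h-\eta\, g_h(x_{h-1},b_h,\theta_h).\label{eq:upd}
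\end{align}
Here $J_h=(D_xf_h)^\top b_h$, $g_h=(D_\theta f_h)^\top b_h$ and $g_0=\nabla_\theta L+(Df_0)^\top b_0$. Transposes carry no complex conjugation. The state $x_h$ holds a whole minibatch, so the maps may change from step to step. All workers use the same fixed sequence of minibatches.

Put $u=1/H$ and $\bu=(u,\dots,u)$. The choice $z=\bu$ is \emph{full training}: SGD on the whole network, with learning rate $\eta H$ on the blocks. The branch scale $1/H$ is the one used in the theory of \citet{dun}. With this learning rate, the weights of each block can move by order one and learn features \citep{dey,chizat}. A block with $z_h=0$ influences nothing else and need not be stored, so a sparse $z$ describes a sub-ResNet. The sub-ResNets of \resist{} have gates $0$ and $S/H$.

To evaluate a network, we run \eqref{eq:fwd} on a test input and read a scalar $o(x_H,\theta_0)$, such as a logit. We write $y^\star$ for this prediction after $\ell$ steps of full training.

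\subsection{Sub-ResNet Construction}\label{sec:gates}

The only new hyperparameter is $\delta\in(0,1]$. For $p\in(0,1)$, set
\begin{equation}\label{eq:phi}
a=\frac{p}{2-p},\qquad q=1-\frac{\delta^2}{100},\qquad
\varphi_p(w)=u\,\frac wa\Big(\frac{1+qa}{1+qw}\Big)^2 .
\end{equation}
An \emph{active gate} is $\varphi_p(e^{i\psi})$, where the phase $\psi\in[0,2\pi)$ has density
\begin{equation}\label{eq:density}
\frac{(1-a)(1+\cos\psi)}{2\pi\,|e^{i\psi}-a|^2}.
\end{equation}
Let $\mu_p$ be the law of a variable that is an active gate with probability $p$ and is zero otherwise. The \emph{cost} of a gate measures its size and its distance from the positive axis:
\[
\kappa(\zeta)=|\zeta|+\big|\zeta-|\zeta|\big|/\delta .
\]

Let $S\ge2$, $k=H/S$ and $p=1/S$. All workers start \emph{open}. For $h=1,\dots,H$ in turn, block $h$ is offered to a uniformly random worker $v(h)$, together with an independent active gate. If that worker is open, it takes the block and this gate becomes $z_h^{v(h)}$. All remaining gates $z_h^v$ are zero. After layer $h$, worker $v$ \emph{closes} if it holds at least $2k-1$ blocks, or if
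\[
\sum_{i\le h}\kappa(z_i^v)>\tfrac14+\tfrac32hu .
\]
Thus no worker holds more than $2k$ blocks. We will see that a worker closes with probability $e^{-\Omega(k)}$. The construction uses neither the data nor the weights.

\subsection{Distributed Training}

Algorithm~\ref{alg} gives the protocol. Each block is trained by at most one worker, so the total work on blocks is that of full training, up to the constant factor for complex arithmetic. The sequential work of a worker is $O(k\ell)$ block evaluations, against $H\ell$ for full training. \emph{No activations are exchanged, and the full network is never run during training.}

\begin{algorithm}[ht]
\caption{\ours{} with one synchronization}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters}: $S$ workers, $\ell$ local steps, step size $\eta$, $\delta\in(0,1]$, real initial weights $\theta(0)$.
\STATE Draw the gates $z^1,\dots,z^S$ as in Section~\ref{sec:gates}.
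\FOR{$v=1,\dots,S$ in parallel}
\STATE Run $\ell$ steps of \eqref{eq:fwd}--\eqref{eq:upd} from $\theta(0)$ with gates $z^v$, obtaining $\theta^v$.
\ENDFOR
\STATE Return the network with shared weights $\frac1S\sum_v\re\theta_0^v$ and layers
\STATE \qquad $x_h=x_{h-1}+\frac1S\re\big[z_h^{v(h)}f_h\big(x_{h-1},\theta_h^{v(h)}\big)\big]$.
\end{algorithmic}
\end{algorithm}

\subsection{Supplemental Techniques}

The output of Algorithm~\ref{alg} has real states but complex block weights. There are two ways to obtain real weights.

\medskip\noindent
\textbf{Rounding.}
Fix an integer $m\ge1$. Lemma~\ref{lem:round} provides a random pair $(\xi,\omega)$, with $\xi\in[-1,1]$ and $|\omega|\le3/2$, such that $\E[\omega P(\xi)]=P(i/(4m))$ for all polynomials $P$ of degree at most $m$. With an independent pair for each layer, replace
\begin{equation}\label{eq:round}
\re\big[\gamma f_h(x,\theta)\big]\quad\text{by}\quad \re(\omega\gamma)\,f_h\big(x,\ \re\theta+4m\xi\im\theta\big).
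\end{equation}
Suppose the block ends in a linear layer, as the pre-activation blocks of \resist{} do. The real factor $H\re(\omega\gamma)$ can then be absorbed in that layer, and the result has exactly the original architecture.

\medskip\noindent
\textbf{Repeated Synchronization.}
Alternatively, keep real global weights $\theta$ and run $T$ rounds with fresh gates. If worker $v$ changes its weights by $\Delta^v$ during a round, set
\begin{equation}\label{eq:agg}
\theta_0\leftarrow\theta_0+\frac1S\sum_v\re\Delta_0^v,\qquad
\theta_h\leftarrow\theta_h+\re\big[k\,z_h^{v(h)}\Delta_h^{v(h)}\big].
\end{equation}
For the real gates $1/k$, this is the aggregation rule of \resist{}.

\section{Theoretical Results}

States, adjoints $b_h$ and weights may have any finite dimension, and any norms that are invariant under complex conjugation. Tuples carry the maximum norm. A \emph{merged network} has real shared weights and layers
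\[
x_h=x_{h-1}+\re\sum_j\gamma_{h,j}f_h(x_{h-1},\theta_{h,j}),
\]
with finitely many complex $\gamma_{h,j}$ and $\theta_{h,j}$. Our assumption says that the maps are analytic and that training does not blow up.

\begin{condition}\label{cond}
We have $\eta\ell\le\tau$. There are constants $B,\rho>0$ and convex sets $\X$, $\mathcal B$, $\Theta=\prod_h\Theta_h$ of real states, adjoints and weights, such that:
\begin{enumerate}[label=(\roman*)]
\item The maps $f_0,f_h,\nabla_xL,J_h,g_0,g_h,o$ are real at real arguments. They are holomorphic, with norm at most $B$, at complex arguments within $2\rho$ of these sets.
\item For real gates $z\ge0$ with $\norm z_1\le2$, the $\ell$ steps from $\theta(0)$ keep all states, adjoints and weights in these sets.
\item Every merged network with $\sum_{h,j}|\gamma_{h,j}|\le3$ and weights within $\rho$ of $\Theta$ has its states in $\X$ on the test input.
\end{enumerate}
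\end{condition}

For bounded data and initial weights, the condition holds with $B,\rho$ independent of $H$ whenever the maps are real-analytic and the blocks grow at most linearly in $x$ (Lemma~\ref{lem:verify}). This covers dense, convolutional and attention blocks with softplus, GELU, SiLU or $\tanh$ activations. It covers batch or layer normalization with a positive stabilizing constant, and the squared and cross-entropy losses. Below, $C,c,k_0,\delta_0$ are positive constants that \emph{depend only on $B,\rho,\tau$}.

\begin{thm}[One Synchronization Suffices]\label{thm:main}
Assume Condition~\ref{cond}, and let $k=H/S$.
\begin{enumerate}[label=(\alph*)]
\item If $\delta=\delta_0$ and $k\ge k_0$, the prediction $\hat y$ of the network returned by Algorithm~\ref{alg} satisfies
\[
\big(\E|\hat y-y^\star|^2\big)^{1/2}\le C\big(H^{-1/2}+e^{-ck}\big).
\]
\item If $\delta=\delta_0/(16m)$ and $k\ge Cm^6$, the prediction $\hat y_{\mathbb R}$ of the real network obtained by \eqref{eq:round} satisfies
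\[
\big(\E|\hat y_{\mathbb R}-y^\star|^2\big)^{1/2}\le C\big(m^5H^{-1/2}+2^{-m}\big).
\]
\end{enumerate}
\end{thm}

The bounds hold for each test input, and therefore in $L^2$ of any distribution on inputs satisfying the condition. So the merged network inherits the test performance of full training. In (a), depth $O(\log H)$ gives error $O(H^{-1/2})$. At fixed width, this is the order of the sampling error that random initialization already causes in the deep network \citep{chizat}. In (b), depth $O(\log^6H)$ gives the same error up to logarithms.

\begin{thm}[Recovery of the Weights]\label{thm:rounds}
Let each $\theta_h$ carry a Euclidean norm, and let $\theta^\star(j)$ be the iterates of full training. Assume $\eta\ell\le\tau$, and that Condition~\ref{cond}(i)--(ii) holds for each round $t<T$ started from $\theta^\star(t\ell)$. Let $\delta=\delta_0$, $k\ge k_0$, $\tau_T=\eta\ell T$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, the weights $\theta(t)$ after $t$ rounds of \eqref{eq:agg} satisfy
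\[
\max_{t\le T}\ \max_{0\le h\le H}\norm{\theta_h(t)-\theta_h^\star(t\ell)}
\le C\tau_Te^{C\tau_T}\Big(\sqrt{\tfrac{\log(4H/\alpha)}{T}}+e^{-ck}\Big),
\]
provided the right side is at most $\delta_0$.
\end{thm}

Here $c$ does not depend on $T$. Suppose full training converges linearly with $B,\rho$ fixed, so that it reaches loss $\varepsilon$ at time $\tau_T=O(\log(1/\varepsilon))$. For small enough $\eta$, \ours{} then comes within $\varepsilon$ of those weights with $k=O(\log(1/\varepsilon))$ and $T=\varepsilon^{-O(1)}\log H$.

If a worker's depth may be random, the bias can be removed entirely. Let $y(z)$ be the complex prediction of the sub-ResNet with gates $z$ after its own $\ell$ training steps. Let $\norm z_0$ be its number of blocks.

\begin{thm}[Exact Shallow Ensembles]\label{thm:exact}
There is a law on gates $z$, depending only on $H,B,\rho,\tau$, such that $\E\,e^{c\norm z_0}\le4$ and $\E\,y(z)=y^\star$ for every problem satisfying Condition~\ref{cond}. Moreover $|y(z)|\le B$.
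\end{thm}

For the lower bounds, an \emph{$(n,k)$-protocol} knows the blocks, the readout, $\theta(0)$, $\eta$ and $\ell$, but learns about the loss only by running sub-ResNets. It chooses $n\le\infty$ sets of at most $k$ blocks, adaptively and at random. On each set it may run \eqref{eq:fwd}--\eqref{eq:upd} any number of times, with any complex gates and weights. It observes the states, the loss, and the updates of the weights it holds. It then outputs an estimate $\hat y$ by any rule.

\begin{thm}[Lower Bounds]\label{thm:lower}
In each case there is a problem satisfying Condition~\ref{cond}, with absolute constants $B,\rho,\tau$, on which the stated bound holds.
\begin{enumerate}[label=(\alph*)]
\item For $H\ge k+2$ and any $(\infty,k)$-protocol, $(\E|\hat y-y^\star|^2)^{1/2}\ge40^{-(k+2)}$.
\item For $H\ge3k\sqrt n$ and any $(n,k)$-protocol, $(\E|\hat y-y^\star|^2)^{1/2}\ge1/(140k\sqrt n)$.
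\item Suppose each worker runs \eqref{eq:fwd}--\eqref{eq:upd} with real gates on at most $k$ blocks, and the shared weights are averaged after each round. For total time $\eta\ell T=1$, any number of workers and any number of rounds, $|\hat y-y^\star|\ge\frac1{k+1}-\frac1H$.
\end{enumerate}
\end{thm}

By (a) and Theorem~\ref{thm:main}(a), \emph{the least worker depth that guarantees accuracy $O(H^{-1/2})$ is $\Theta(\log H)$}. By (c), \resist{} needs depth $\Omega(\sqrt H)$ for this accuracy, under any real rescaling of its blocks. By (b), one round with $S\ge36$ workers of depth at most $2k$ has error $\Omega((kH)^{-1/2})$. So at logarithmic depth, the term $H^{-1/2}$ is optimal up to a factor $\sqrt{\log H}$. The examples in (a) and (b) have growing width. This is allowed, because the upper bounds depend on the width only through $B$ and $\rho$. All proofs are in the Appendix.

\section{Related Work}

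Independent subnetwork training was introduced by \citet{yuan}. \citet{dun} adapted it to the layers of a ResNet, building on stochastic depth \citep{huang}. We take from \resist{} the random partition, the shared layers and the $1/S$ scaling. We do not use its convergence theorem. That theorem and the analysis of \citet{liao} concern very wide networks, in the manner of \citet{du}. \citet{shulgin} showed on quadratics that subnetwork training has a bias which smaller steps do not remove. \emph{We show that, for layer-wise decomposition, the unavoidable part of the bias is exponentially small in the depth of the subnetwork.}

The closest quantitative results concern the large-depth limit. At fixed width, \citet{chizat} bounds the distance between a trained depth-$k$ network and that limit by $O(k^{-1/2})$. \citet{gibson} sharpen the width dependence for outputs, and a term of order $1/k$ remains. \citet{maass} treat stochastic depth at a fixed keep rate, and leave vanishing keep rates open. Comparing a shallow and a deep network through their common limit thus gives an error polynomial in $1/k$. We compare with the given deep network directly, and need no independence or continuity of the weights across layers. Unlike these works, we assume analyticity and do not track the width.

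\citet{veit} observed that ResNets behave like ensembles of shallow networks, and \citet{dherin} express this as an expansion of the forward pass. \citet{manita} construct networks whose average under dropout approximates a given function. Theorem~\ref{thm:exact} is instead an identity between networks that have been \emph{trained separately}. Other layer-parallel methods use multigrid \citep{gunther} or a tree of auxiliary models \citep{sushma}. They pass hidden states between workers during training.

Our tools have several precedents. \citet{stefanski} used imaginary noise to cancel the bias of an analytic function of a Gaussian variable. Complex time steps \citep{castella} evade the order barrier for splitting methods with positive steps \citep{sheng}, and Theorem~\ref{thm:lower}(c) is a barrier of a similar kind. Martingales that remain martingales under holomorphic maps are classical \citep[see][]{garling}, and replacing variables one at a time is Lindeberg's method. \citet{nacu} linked analyticity to exact simulation from a number of coins with exponential tails; Theorem~\ref{thm:exact} is an analogue for gates. In Hamiltonian simulation, \citet{watson} reaches depth $O(\log(1/\varepsilon))$ by extrapolating random product formulas, and \citet{granet} remove the discretization error in expectation. Those results concern linear dynamics and averages over many runs. \emph{Theorem~\ref{thm:main} concerns nonlinear training, and builds one deep network from one partition.}

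\section{Conclusion}

Sub-ResNets of logarithmic depth are necessary and sufficient to reproduce the training of a deep analytic ResNet, and they need to synchronize only once. The polynomial depth required by \resist{} comes from averaging with real gates.

These are results about scaling. Our $k_0$ grows exponentially in $\tau$ and doubly exponentially in the regularity bounds, so the theorems promise nothing for a network of the size of ResNet101. We have run no experiments. ReLU blocks and the branch scale $1/\sqrt H$ are not covered. It remains open whether mild complex gates help at practical depths.

\appendix
\section{Proof for \ours{}}

By Cauchy's estimates, there is $M=M(B,\rho)\ge1$ that bounds the maps of Condition~\ref{cond}(i), and their first two derivatives, at arguments within $\rho$ of $\X,\mathcal B,\Theta$. We call such arguments \emph{safe}. They form a convex set, so the maps are $M$-Lipschitz there. In the analysis, \eqref{eq:upd} defines $\theta_h$ for every $h$, even when $z_h=0$. The constant $C$ may change from line to line. Dependence on $\delta$ is shown explicitly until $\delta$ is chosen.

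\subsection{Proof Sketch}

We first show that training is holomorphic in the gates on
\[
\Omega=\Big\{z\in\mathbb C^H:\ \sum_h\kappa(z_h)<2\Big\}.
\]
A sparse $z$ is far from $\bu$, so a Taylor expansion around $\bu$ is of no use. Instead we pass from $\bu$ to $z$ one coordinate at a time. By Poisson's formula, each step preserves the mean of every holomorphic function. The map $\varphi_p$, a dilated Koebe function, keeps the path in $\Omega$. Along this path, the layers of the merged network form a martingale with increments $O(1/H)$. The prediction is a smooth function of the layers, so it moves by $O(H^{-1/2})$ in total. The term $e^{-ck}$ comes from the workers that close.

\subsection{Training Is Holomorphic in the Gates}

\begin{lem}[Stability]\label{lem:stab}
There is $\Lambda=\Lambda(M,\tau)\ge1$ with the following property. Consider two runs with gates $z,z'$, where $\norm z_1\le2$. Put $\nu=\norm{z-z'}_1$, and let $\epsilon_0$ be the distance between their initial weights. Each state, adjoint, weight and update $g_h$ differs between the runs by at most $\Lambda(\epsilon_0+\nu)$, provided all arguments computed before it are safe in both runs. The same holds for a test pass after training.
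\end{lem}

\begin{proof}
Let $\epsilon_j$ be the distance between the weights at step $j$. Then $\norm{x_0-x_0'}\le M\epsilon_j$ and
\[
\norm{x_h-x'_h}\le(1+M|z_h|)\norm{x_{h-1}-x'_{h-1}}+M|z_h|\epsilon_j+M|z_h-z_h'| .
\]
So the states differ by at most $A(\epsilon_j+\nu)$, where $A=3Me^{2M}$. The adjoints obey the same recursion in reverse order, with $A(\epsilon_j+\nu)$ in place of $\epsilon_j$. They therefore differ by at most $2A^2(\epsilon_j+\nu)$, and the updates by at most $A_1(\epsilon_j+\nu)$, where $A_1=2MA^2$. Hence $\epsilon_{j+1}+\nu\le(1+\eta A_1)(\epsilon_j+\nu)$. Take $\Lambda=A_1e^{A_1\tau}$.
\end{proof}

Set $\delta_0=\min\{1,\rho/(4\Lambda)\}$. From now on, $\delta\le\delta_0$.

\begin{lem}[Holomorphy]\label{lem:hol}
Let $z\in\Omega$, and start at distance $\epsilon_0\le\delta$ from $\theta(0)$. Then the run stays within $\Lambda(\epsilon_0+2\delta)<\rho$ of the sets $\X,\mathcal B,\Theta$. All its quantities are holomorphic in $z$ on $\Omega$, and are $\Lambda$-Lipschitz there for $\norm\cdot_1$. The same holds for the states of the test pass.
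\end{lem}

\begin{proof}
Compare with the run from $\theta(0)$ with the real gates $z'_h=|z_h|$. We have $\norm{z'}_1<2$ and $\norm{z-z'}_1<2\delta$. That run and its test pass stay in the given sets, by Condition~\ref{cond}(ii)--(iii). Induct along the order of computation. If the earlier quantities are safe, Lemma~\ref{lem:stab} puts the next one within $\Lambda(\epsilon_0+2\delta)\le3\rho/4$ of its real counterpart, so it is safe too. Every quantity is thus a composition of holomorphic maps on the open set $\Omega$. Lemma~\ref{lem:stab} now applies to any two points of $\Omega$.
\end{proof}

\subsection{The Gates}

Let $K=12/(\delta(1-q)^2)=12\cdot10^4\,\delta^{-5}$, and let $\disc$ be the closed unit disc.

\begin{lem}[Mean Value Property]\label{lem:gate}
Let $p\in(0,1)$ and $\zeta\sim\mu_p$.
\begin{enumerate}[label=(\alph*)]
\item $\E\,G(\zeta)=G(u)$ for every $G$ holomorphic near $\varphi_p(\disc)$.
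\item $\kappa\le Ku/p$ on $\varphi_p(\disc)$.
\item $\E\,\kappa(\zeta)\le5u/4$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $p=2a/(1+a)$. For $w=e^{i\psi}$, the identity $(1+a)^2-|w-a|^2=2a(1+\cos\psi)$ splits the Poisson kernel as
\[
\frac{1-a^2}{|w-a|^2}=(1-p)+p\,\frac{(1-a)(1+\cos\psi)}{|w-a|^2}.
\]
In particular, \eqref{eq:density} is a probability density. Multiply by $G(\varphi_p(w))$, which is holomorphic near $\disc$, and average over the circle. The left side gives $G(\varphi_p(a))=G(u)$. The first term on the right gives $(1-p)G(\varphi_p(0))=(1-p)G(0)$, so the right side gives $\E\,G(\zeta)$.

(b) On $\disc$ we have $|\varphi_p|\le u(1+a)^2/(a(1-q)^2)\le4u/(p(1-q)^2)$. Also $\kappa(\zeta)\le3|\zeta|/\delta$.

(c) On the circle, $|1+qw|^2\ge2q(1+\cos\psi)$, and $|w-a|^{-2}$ has mean $1/(1-a^2)$. Hence
\[
\E|\zeta|\le p\cdot\frac{u(1+qa)^2}{a}\cdot\frac{1-a}{2q(1-a^2)}=\frac uq\Big(\frac{1+qa}{1+a}\Big)^2\le\frac uq .
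\]
By (a), $\E\re\zeta=u$. Since $|\zeta-|\zeta||^2=2|\zeta|(|\zeta|-\re\zeta)$, the Cauchy--Schwarz inequality gives
\[
\E\big|\zeta-|\zeta|\big|\le\sqrt{2\cdot\frac uq\Big(\frac uq-u\Big)}=\frac uq\cdot\frac{\sqrt2\,\delta}{10}.
\]
Finally, $(1+\sqrt2/10)/0.99<5/4$.
\end{proof}

Let $\zeta_h^v$ be the gate offered to worker $v$ at layer $h$, with $\zeta_h^v=0$ if $v\ne v(h)$. For fixed $v$, these are independent with law $\mu_{1/S}$. Let $\mathcal F_h$ be generated by all the draws for layers $1,\dots,h$. The \emph{hybrid} $z^{v,h}\in\mathbb C^H$ has $i$-th entry $\zeta_i^v$ if $i\le h$ and $v$ was open when layer $i$ was offered. Its other entries equal $u$. Thus $z^{v,0}=\bu$, and
\begin{equation}\label{eq:hybrid}
\sum_v\norm{z^{v,h}-z^{v,h-1}}_1\le\frac Kk+Su=\frac{(K+1)S}{H},\qquad
\norm{z^{v,H}-z^v}_1\le\mathbf 1\{v\text{ closes}\}.
\end{equation}

\begin{lem}[Hybrids]\label{lem:hybrid}
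Let $k\ge8K$, and put $\beta=5e^{-k/(32K)}$.
\begin{enumerate}[label=(\alph*)]
\item All the vectors $z^{v,h}$ and $z^v$ lie in $\Omega$.
\item If $\Phi$ is bounded and holomorphic on $\Omega$, then $(\Phi(z^{v,h}))_h$ is an $(\mathcal F_h)$-martingale.
\item For each $h$, the event that $v$ closes is contained in an event that is independent of $\zeta_h^v$ and has probability at most $\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
If $v$ is closed when layer $h$ is offered, its hybrid does not change. Otherwise, replace entry $h$ of $z^{v,h-1}$ by any point of $\varphi_{1/S}(\disc)$. By Lemma~\ref{lem:gate}(b), the total cost is at most
\[
\tfrac14+\tfrac32(h-1)u+\tfrac18+(H-h)u<2 .
\]
So all these vectors lie in $\Omega$, and Lemma~\ref{lem:gate}(a) gives (b). The cost of $z^v$ is at most that of $z^{v,H}$, which completes (a).

For (c), put $\lambda=k/(4K)$, so that $\lambda\kappa(\zeta_i^v)\le1/4$. Since $e^s\le1+6s/5$ on $[0,1/4]$, Lemma~\ref{lem:gate}(c) gives $\E\,e^{\lambda\kappa(\zeta_i^v)}\le e^{3\lambda u/2}$. By the maximal inequality for nonnegative supermartingales,
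\[
\mathbb P\Big(\exists j:\ \sum_{i\le j,\ i\ne h}\kappa(\zeta_i^v)>\tfrac18+\tfrac32ju\Big)\le e^{-\lambda/8}=e^{-k/(32K)} .
\]
The number $X$ of indices $i\ne h$ with $\zeta_i^v\ne0$ satisfies $\E\,2^X\le e^k$. So $\mathbb P(X\ge2k-2)\le4(e/4)^k\le4e^{-k/(32K)}$. Layer $h$ adds at most one block and cost $1/8$. Hence $v$ can close only if one of these two events occurs.
\end{proof}

\subsection{Merging}

Identify a merged network with the tuple $N=(N_0,\dots,N_H)$, where $N_0$ is its shared weight and its layers are $x\mapsto x+N_h(x)$. The networks of Condition~\ref{cond}(iii) form a convex set $\N$. Let $Y(N)$ be the prediction of $N$. For a difference $E$ of two such tuples, put
\[
\norm E=\norm{E_0}+\sum_{h\ge1}\sup_{x\in\X}\big(\norm{E_h(x)}+\norm{DE_h(x)}\big).
\]

\begin{lem}[Smoothness of the Prediction]\label{lem:smooth}
Let $N\in\N$ have states $x_h$. There are linear functionals $\Gamma_0,\dots,\Gamma_H$ of norm at most $C$, depending only on $N$, such that whenever $N+E\in\N$,
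\[
\Big|Y(N+E)-Y(N)-\Gamma_0E_0-\sum_{h\ge1}\Gamma_hE_h(x_{h-1})\Big|\le C\norm E^2 .
\]
Moreover, $|Y(N+E)-Y(N)|\le C\norm E$.
\end{lem}

\begin{proof}
For $s\in[0,1]$, the network $F=N+sE$ lies in $\N$, so its states lie in $\X$. The sums $\sum_h\sup_\X\norm{DF_h}$ and $\sum_h\sup_\X\norm{D^2F_h}$ are at most $3M$. Write dots for derivatives in $s$. Then $\norm{\dot x_0}\le M\norm{E_0}$ and $\norm{\ddot x_0}\le M\norm{E_0}^2$, and
\begin{align*}
\dot x_h&=(I+DF_h)\dot x_{h-1}+E_h,\\
\ddot x_h&=(I+DF_h)\ddot x_{h-1}+D^2F_h[\dot x_{h-1},\dot x_{h-1}]+2DE_h\,\dot x_{h-1},
\end{align*}
with all maps evaluated at $x_{h-1}$. Products of consecutive factors $I+DF_h$ have norm at most $e^{3M}$. Hence $\norm{\dot x_h}\le C\norm E$ and $\norm{\ddot x_h}\le C\norm E^2$. The same bounds follow for the first two derivatives of $o(x_H,F_0)$. At $s=0$, solving the first recursion gives the stated linear term. Taylor's theorem completes the proof.
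\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We keep $\delta\le\delta_0$ general, and assume $k\ge8K$. For $z\in\Omega$, let $\theta(z)$ be the weights after $\ell$ steps, and define
\[
N(z)_0=\re\theta_0(z),\qquad N(z)_i=\re\big[z_if_i(\cdot,\theta_i(z))\big]\quad(i\ge1).
\]
By Lemma~\ref{lem:hol}, $N(z)\in\N$, and for $z,z'\in\Omega$,
\begin{equation}\label{eq:lip}
\norm{N(z)-N(z')}\le(\Lambda+2M+4M\Lambda)\norm{z-z'}_1 .
\end{equation}
Algorithm~\ref{alg} returns $\hat N=\frac1S\sum_vN(z^v)$. Put $N^h=\frac1S\sum_vN(z^{v,h})\in\N$. Then $N^0=N(\bu)$ is the fully trained network, so $Y(N^0)=y^\star$.

Let $E=N^h-N^{h-1}$. By \eqref{eq:hybrid} and \eqref{eq:lip}, $\norm E\le CK/H$. For fixed $x\in\X$, the maps $\theta_0(z)$ and $z_if_i(x,\theta_i(z))$ are bounded and holomorphic on $\Omega$. By Lemma~\ref{lem:hybrid}(b), $E_0$ and every $E_i(x)$ have mean zero given $\mathcal F_{h-1}$. This uses only the law of each worker separately, so the dependence between workers is harmless.

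Apply Lemma~\ref{lem:smooth} at $N^{h-1}$, whose states and functionals are $\mathcal F_{h-1}$-measurable. It shows that $Y(N^h)-Y(N^{h-1})$ is a martingale difference bounded by $CK/H$, plus a remainder bounded by $CK^2/H^2$. Martingale differences are orthogonal, so
\[
\norm{Y(N^H)-y^\star}_{L^2}\le C\big(K/\sqrt H+K^2/H\big).
\]
The second term can be dropped: it is dominated by the first if $K\le\sqrt H$, and otherwise we use $|Y|\le B$.

Let $\chi\in[0,1]$ be the fraction of workers that close. By \eqref{eq:hybrid}, \eqref{eq:lip} and Lemma~\ref{lem:smooth}, $|Y(\hat N)-Y(N^H)|\le C\chi$. Also $\E\chi^2\le\E\chi\le\beta$. Therefore
\begin{equation}\label{eq:general}
\norm{\hat y-y^\star}_{L^2}\le C\big(KH^{-1/2}+e^{-k/(64K)}\big).
\end{equation}
Now take $\delta=\delta_0$ and $k_0=8K$.
\end{proof}

\begin{lem}[Rounding]\label{lem:round}
For each $m\ge1$ there is a random pair $(\xi,\omega)\in[-1,1]\times\mathbb C$, with $|\omega|\le3/2$, such that $\E[\omega P(\xi)]=P(i/(4m))$ for all polynomials $P$ of degree at most $m$. If $G$ is holomorphic near the disc $|w|\le2$, with $\norm G\le M$ on it, then
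\[
\norm{\E[\omega G(\xi)]-G(i/(4m))}\le\tfrac52M2^{-m}.
\]
\end{lem}

\begin{proof}
Bernstein's growth inequality gives $|P(is)|\le(s+\sqrt{1+s^2})^m\max_{[-1,1]}|P|$ for $s>0$, and $s+\sqrt{1+s^2}\le e^s$. So evaluation at $i/(4m)$ has norm at most $e^{1/4}<3/2$ on this subspace of $C[-1,1]$. By the Hahn--Banach and Riesz theorems, it is integration against a complex measure of total variation at most $3/2$. Draw $\xi$ from the normalized variation measure, and let $\omega$ be the density of the complex measure with respect to that law, evaluated at $\xi$. For the last claim, Cauchy's estimates show that the degree-$m$ Taylor polynomial of $G$ is within $M2^{-m}$ of $G$ on $\disc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $\delta=\delta_0/(16m)$ we have $K\le Cm^5$. If $k\ge64Km$, then \eqref{eq:general} has the required form. It remains to bound the effect of rounding, conditionally on $\hat N$.

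Write $\hat N_h=\re[\gamma_hf_h(\cdot,\theta_h)]$. Then $|\gamma_h|\le K/H$ and $\sum_h|\gamma_h|\le2$. By Lemma~\ref{lem:hol}, $\theta_h$ is within $2\Lambda\delta\le\rho/(32m)$ of $\Theta_h$. The same number bounds $\norm{\im\theta_h}$ and the distance from $\re\theta_h$ to $\Theta_h$. Hence $\re\theta_h+4mw\im\theta_h$ is safe for all complex $|w|\le2$, and it equals $\theta_h$ at $w=i/(4m)$.

Round the layers one at a time. The coefficients always have absolute sum at most $3$, so every intermediate network lies in $\N$. Step $h$ changes only layer $h$, by some $E$ with $\norm E\le CK/H$. For $x\in\X$, apply Lemma~\ref{lem:round} to $G(w)=f_h(x,\re\theta_h+4mw\im\theta_h)$. Since $G(\xi)$ is real, the rounded layer equals $\re[\gamma_h\omega G(\xi)]$. So $\norm{\E\,E_h(x)}\le\frac52M2^{-m}|\gamma_h|$.

By Lemma~\ref{lem:smooth}, step $h$ changes the prediction by a martingale difference bounded by $CK/H$, plus a term bounded by $C(2^{-m}|\gamma_h|+K^2/H^2)$. Summing as in part (a) gives $\norm{\hat y_{\mathbb R}-\hat y}_{L^2}\le C(KH^{-1/2}+2^{-m})$.
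\end{proof}

\subsection{Repeated Synchronization}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Put $\epsilon_t=\max_h\norm{\theta_h(t)-\theta_h^\star(t\ell)}$. Condition on the first $t$ rounds, and suppose $\epsilon_t\le\delta_0$. Let $\Delta(z)$ be the change of the weights in the next round under gates $z$, starting from $\theta(t)$. By Lemma~\ref{lem:hol}, it is holomorphic on $\Omega$ and has norm at most $M\eta\ell$.

For $h\ge1$, let $\Phi(z)=z_h\Delta_h(z)$. The update of block $h$ in \eqref{eq:agg} is $k\sum_v\re\Phi(z^v)$, and its mean is $H\re\E\,\Phi(z^1)$. Lemma~\ref{lem:hybrid}(b) gives $\E\,\Phi(z^{1,H})=u\Delta_h(\bu)$, which is real. Moreover,
\[
\norm{\Phi(z^1)-\Phi(z^{1,H})}\le M\eta\ell\,(2|\zeta_h^1|+u)\,\mathbf 1\{\text{worker }1\text{ closes}\}.
\]
By Lemmas~\ref{lem:hybrid}(c) and \ref{lem:gate}(c), the right side has mean at most $4M\eta\ell\beta u$. So the mean update is within $4M\eta\ell\beta$ of $\Delta_h(\bu)$. The same holds for $h=0$, by taking $\Phi=\Delta_0$. Each update has norm at most $KM\eta\ell$. By Lemma~\ref{lem:stab}, $\Delta_h(\bu)$ is within $\Lambda\eta\ell\,\epsilon_t$ of the change made by full training.

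Stop at the first $t$ with $\epsilon_t>\delta_0$. For each $h$, the centered updates before this time sum to a martingale $Z_t$, with increments bounded by $R=2KM\eta\ell$. In a Hilbert space, such a martingale satisfies
\[
\mathbb P\big(\max_{t\le T}\norm{Z_t}\ge r\big)\le2e^{-r^2/(2TR^2)}
\]
\citep[Theorem~3.5]{pinelis}. Take a union bound over $0\le h\le H$. With probability at least $1-\alpha$, for all $t\le T$ up to and including the stopping time,
\[
\epsilon_t\le\Lambda\eta\ell\sum_{s<t}\epsilon_s+4M\tau_T\beta+2KM\tau_T\sqrt{2\log(4H/\alpha)/T}.
\]
Gr\"onwall's inequality gives the stated bound for these $t$. That bound is at most $\delta_0$, so on this event the process never stops.
\end{proof}

\subsection{Exact Shallow Ensembles}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\delta=\delta_0$. Instead of closing when its budget runs low, the worker switches to smaller and more frequent gates. Put $\sigma_0=1/2$. At layer $h$, let $p=10Ku/\sigma_{h-1}$. If $p<1$, draw $z_h\sim\mu_p$; otherwise set $z_h=u$. Then put
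\[
\sigma_h=\sigma_{h-1}+\tfrac32u-\kappa(z_h).
\]
When $p<1$, Lemma~\ref{lem:gate}(b) gives $\kappa\le\sigma_{h-1}/10$ on $\varphi_p(\disc)$. So $0<\sigma_h\le2$ always. Also, for $\zeta\in\varphi_p(\disc)$, the vector $(z_1,\dots,z_{h-1},\zeta,u,\dots,u)$ has cost
\[
\tfrac12+\tfrac32(h-1)u-\sigma_{h-1}+\kappa(\zeta)+(H-h)u<2 .
\]
By Lemma~\ref{lem:hol}, $y$ is holomorphic on $\Omega$ and bounded by $B$. By Lemma~\ref{lem:gate}(a), $y(z_1,\dots,z_h,u,\dots,u)$ is a martingale. Hence $\E\,y(z)=y(\bu)=y^\star$.

Let $e^c=1+1/(100K)$, and let $n_h$ count the nonzero gates among $z_1,\dots,z_h$. We claim that $e^{cn_h}/\sigma_h$ is a supermartingale. Write $\sigma=\sigma_{h-1}$ and $\sigma^+=\sigma+3u/2$. If $p\ge1$, then $\sigma_h=\sigma+u/2\ge(1+\frac1{20K})\sigma\ge e^c\sigma$, as required. If $p<1$, then
\[
\frac{\sigma^+}{\sigma_h}\le1+\frac{10\,\kappa(z_h)}{9\sigma}\le\frac{10}9 .
\]
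Lemma~\ref{lem:gate}(c) now gives, conditionally on the past,
\[
\E\Big[e^{c\mathbf 1\{z_h\ne0\}}\,\frac{\sigma^+}{\sigma_h}\Big]
\le1+\frac{25u}{18\sigma}+\frac{10}9(e^c-1)p
=1+\frac{3u}{2\sigma}=\frac{\sigma^+}{\sigma}.
\]
This proves the claim. Since $\sigma_H\le2$, we get $\E\,e^{cn_H}\le2/\sigma_0=4$.
\end{proof}

\subsection{Verifying the Condition}

\begin{lem}\label{lem:verify}
Fix the dimensions, finitely many block types, and $\ell$, and let $\eta\le1$. Suppose the blocks, input layer, loss and readout are real-analytic jointly in states, weights and data. Suppose the data and the initial weights lie in fixed bounded sets, and $\norm{f_h(x,\theta)}\le G(\theta)(1+\norm x)$ for real arguments, with $G$ locally bounded. Then Condition~\ref{cond} holds with $B,\rho$ independent of $H$. If each $g_h$ is softly clipped, by applying $\tanh$ to its coordinates, then $B,\rho$ depend on $\eta,\ell$ only through $\tau$.
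\end{lem}

\begin{proof}
Let $z\ge0$ and $\norm z_1\le2$, and suppose the weights lie in a ball. By linear growth and Gr\"onwall's inequality, the states are bounded independently of $H$ and $z$. The recursion \eqref{eq:bwd} is then linear with bounded coefficients, so the adjoints and the updates are bounded too. After $\ell$ repetitions we obtain closed balls that satisfy (ii). With clipping, no weight coordinate moves by more than $\tau$, so the balls depend only on $\tau$.

Let $G_0$ bound $G$ and $\norm{f_0}$ for real weights within distance $1$ of $\Theta$. Enlarge $\X$ to radius at least $(1+G_0)e^{3(G_0+1)}$. By compactness, (i) holds for some $B$ and all small $\rho\le1$. For small $\rho$ we also have $\norm{f_h(x,\theta)}\le(G_0+1)(1+\norm x)$ whenever $x\in\X$ and $\theta$ is within $\rho$ of $\Theta_h$. Induction over the layers gives (iii).
\end{proof}

The upper bounds never use that $g_h$ is a gradient, so they apply to clipped training as well.

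\section{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Parts (a) and (b) use one family of problems. Let $d\le H$. States lie in $\mathbb R^d$ with the $\ell^1$ norm, and adjoints carry the $\ell^\infty$ norm. There are no shared weights. With $\mathbf e_i$ the basis vectors, indexed modulo $d$, put
\[
x_0=0,\qquad f_h(x,\theta)=\theta\,\mathbf e_{h},\qquad\theta_h(0)=1,\qquad o(x)=\sum_ix^{(i)},\qquad\eta=\ell=1 .
\]
Let $L$ be a homogeneous polynomial with $\norm{\nabla L}_\infty\le1$ on the complex $\ell^1$ ball of radius $9$. Then Condition~\ref{cond} holds with $(B,\rho,\tau)=(9,\frac12,1)$. Indeed, take $\Theta_h=[0,2]$, the ball of radius $8$ for $\X$, and the unit ball for $\mathcal B$.

In full training, the forward pass ends at the vector $\pi$, where $\pi_i$ is the fraction of blocks with $h\equiv i\pmod d$. We have $\pi_i\ge1/(2d)$. The step sets $\theta_h=1-\partial_iL(\pi)$ for these blocks. By Euler's identity,
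\[
y^\star=1-\sum_i\pi_i\,\partial_iL(\pi)=1-(\deg L)\,L(\pi).
\]
In contrast, the states of a sub-ResNet on a given set of $k$ blocks are supported on at most $k$ fixed coordinates, whatever its gates and weights.

(a) Let $d=k+2$ and $P(x)=\prod_i(d\,x^{(i)}/20)$. For $\norm x_1\le9$, the AM--GM inequality gives
\[
|\partial_iP|\le\frac d{20}\Big(\frac{9d}{20(d-1)}\Big)^{d-1}\le\frac{ed}{20}\Big(\frac9{20}\Big)^{d-1}\le1 .
\]
Both $P$ and $\nabla P$ vanish on vectors with at most $k$ nonzero entries. So $\hat y$ has the same law for $L=P$ as for $L=-P$. The two values of $y^\star$ differ by $2dP(\pi)\ge2\cdot40^{-d}$. By the triangle inequality in $L^2$, one of the two errors is at least $40^{-d}$.

(b) Let $d=\lceil k\sqrt{2n}\rceil\le(1+\sqrt2)k\sqrt n\le H$. Let $L(x)=x^\top Wx/20$, where $W$ has independent uniform $\pm1$ entries. Everything observed on one set of blocks is determined by a principal submatrix of $W$ of order at most $k$. Reveal that submatrix to the protocol. After $n$ sets, at least $d^2-nk^2\ge d^2/2$ entries are unrevealed. Given all that the protocol has seen, they remain independent and uniform. So the conditional variance of $y^\star=1-\pi^\top W\pi/10$ is at least
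\[
\frac{d^2}2\cdot\frac1{100\,(2d)^4}=\frac1{3200\,d^2}\ge\frac1{140^2k^2n}.
\]
This bounds the mean squared error averaged over $W$, and hence the error for some $W$.

(c) Take states $x=(r,s)\in\mathbb R^2$ with $x_0=0$, and blocks $f_h(r,s)=(1,r)$ without weights. Let $\theta_0(0)=0$, $o=\theta_0$ and
\[
L=\theta_0\,Q(x_H),\qquad Q(r,s)=(r-1)^2+r^2-2s .
\]
For $\norm z_1\le3$, the states are bounded by an absolute constant. So are $\theta_0$ and the adjoints, up to total time $1$. All maps are polynomials, so Condition~\ref{cond} holds with absolute constants.

The forward pass gives $r=\sum_hz_h$ and $s=\sum_{i<j}z_iz_j$. Hence $Q=(r-1)^2+\sum_hz_h^2$. For $z=\bu$ this equals $1/H$. For real gates on at most $k$ blocks,
\[
Q\ge(r-1)^2+r^2/k\ge\frac1{k+1}.
\]
Each step lowers $\theta_0$ by $\eta Q$. So full training ends at $y^\star=-1/H$. In the protocol, every worker lowers $\theta_0$ by at least $\eta\ell/(k+1)$ per round, and so does their average. Therefore $\hat y\le-1/(k+1)$.
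\end{proof}

\end{document}
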